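# The maximal smoothness of merit functions that factor through the Kanzow–Kleinmichel function on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how smooth a merit function of the form $\Theta(\phi_\tau(x,y))$ can be, where $\phi_\tau$, $0<\tau<4$, is the Kanzow–Kleinmichel complementarity function of a symmetric cone and $\Theta$ is arbitrary. The case $\tau=2$ is the Fischer–Burmeister function. On the nonnegative orthant such a merit function can be of class $C^\infty$. We show that on every nonpolyhedral symmetric cone it can have a globally Lipschitz continuous Hessian, but is never of class $C^3$. The obstruction comes from a characterization, for every simple Euclidean Jordan algebra and every $k\ge1$, of the functions $\Theta$ for which the composition is $C^k$. When $\Theta$ is the trace of an even function, we also determine the best Lipschitz constant of the Hessian up to absolute factors. For $\frac13\operatorname{tr}|\phi_\tau|^3$ it is of exact order $\tau^{-1}(1+\log r)$, where $r$ is the largest rank of a simple factor of the algebra. For monotone problems, all stationary points of this merit function are solutions.

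## 1. Introduction

Let $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $G,F:\mathbb V\to\mathbb V$ be continuously differentiable. The symmetric cone complementarity problem asks for $\zeta\in\mathbb V$ with
$$G(\zeta)\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle G(\zeta),F(\zeta)\rangle=0.\tag{1}$$
Call $(x,y)$ *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. A *merit function* is a nonnegative function on $\mathbb V\times\mathbb V$ whose zeros are the complementary pairs. Each merit function turns (1) into an unconstrained minimization problem.

A standard source of merit functions is the family
$$\phi_\tau(x,y):=\big(x^2+y^2+(\tau-2)\,x\circ y\big)^{1/2}-(x+y),\qquad 0<\tau<4,\tag{2}$$
which Kanzow and Kleinmichel [9] introduced for scalars. For the Fischer–Burmeister function $\phi_2$, Tseng [19] proved the differentiability of $\|\phi_2\|^2$ for symmetric matrices, and Chen and Tseng [4] proved its continuous differentiability for second-order cones. The gradient was shown to be Lipschitz continuous in [3,10,17], and semismooth for second-order cones in [3]. Pan and Chen [15] treated the whole family on all symmetric cones. They proved that $\psi_\tau:=\frac12\|\phi_\tau\|^2$ is a merit function whose gradient is Lipschitz continuous with a constant proportional to $1+\tau^{-1}$. Later work changed the function (2) itself; see [12,16].

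Here we keep $\phi_\tau$ and change the squared norm. If $\Theta:\mathbb V\to\mathbb R_+$ vanishes only at the origin, then $\Theta\circ\phi_\tau$ is a merit function. *How smooth can it be made by the choice of $\Theta$?* The question matters for second-order methods, since $\psi_\tau$ is not $C^2$. To our knowledge it has not been considered for nonpolyhedral cones.

In the scalar case $\phi_\tau$ is singular only at one of its zeros, so its high powers are as smooth as one likes. Matrices behave differently. Take
$$x=\begin{pmatrix}-1&0\\0&0\end{pmatrix},\qquad y=\begin{pmatrix}0&t\\t&0\end{pmatrix},\qquad p=1+\sqrt{1+t^2}.$$
Then $\operatorname{tr}\phi_2(x,y)^4=p^4+4p^2t^2+4p|t|^3+7t^4$, and a term $|t|^3$ persists for every higher power. We prove that this loss of smoothness can never be avoided, and that no greater loss is necessary.

In Section 3 we characterize, for simple algebras and every $k\geq1$, the functions $\Theta$ with $\Theta\circ\phi_\tau\in C^k$. For $k\ge3$ they are constant on the hypersurface $\det w=0$. Hence **a $C^3$ merit function of the form $\Theta\circ\phi_\tau$ exists if and only if $\mathcal K$ is polyhedral.**

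In Section 4 we show that $\operatorname{tr}\theta(\phi_\tau)$ has a globally Lipschitz continuous Hessian whenever $\theta:\mathbb R\to\mathbb R$ has a Lipschitz continuous second derivative and $\theta'(0)=\theta''(0)=0$. In Section 5 we prove that, if $\theta$ is also even, the best Lipschitz constant lies between two absolute positive multiples of
$$\operatorname{Lip}(\theta'')+\frac{1+\log r}{\tau}\,\sup_{t\ne0}\frac{|\theta'(t)|}{t^2},\tag{3}$$
where $r$ is the largest rank of a simple factor of $\mathbb A$. In Section 6 we check that the stationary point property, which Pan, Chang and Chen [14] established for $\psi_2$, carries over to the smoother merit functions.

Throughout, $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and $\|\cdot\|$ is the corresponding norm. Linear and multilinear maps carry the induced norms, and $\|\cdot\|_{\rm op}$ is the spectral norm of a matrix. We write $x\preceq y$ if $y-x\in\mathcal K$, and use the same symbol for the order of symmetric operators.

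## 2. Preliminaries

We first collect the facts on Euclidean Jordan algebras that we need; see [6]. Let $e$ be the unit, $L_xy:=x\circ y$ and $Q_x:=2L_x^2-L_{x^2}$. Then $Q_x\mathcal K\subseteq\mathcal K$ and $\|x\circ y\|\le\|x\|\|y\|$.

For an idempotent $c$, let $\mathbb V(c,\lambda)$, $\lambda=0,\frac12,1$, be the eigenspaces of $L_c$. The operator $Q_c$ is the orthogonal projection onto $\mathbb V(c,1)$. The subalgebras $\mathbb V(c,0)$ and $\mathbb V(c,1)$ annihilate each other, and each is spanned by the primitive idempotents it contains.

Let $w=\sum_{i=1}^r\lambda_ic_i$ be a spectral decomposition, and let $P_{ij}$ be the orthogonal projection onto the Peirce space $\mathbb V_{ij}$ of the Jordan frame. Then
$$L_w=\sum_{i\le j}\frac{\lambda_i+\lambda_j}{2}P_{ij},\qquad Q_w=\sum_{i\le j}\lambda_i\lambda_jP_{ij}.\tag{4}$$
If $\mathbb A$ is simple, all $\mathbb V_{ij}$ are nonzero. If moreover $r\ge4$, then $\mathbb A$ is the algebra of real, complex or quaternionic Hermitian matrices of order $r$. For $i\ne j$ and $h\in\mathbb V_{ij}$,
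$$h^2=\tfrac12\|h\|^2(c_i+c_j).\tag{5}$$
When $\|h\|^2=2$, it follows that
$$(c_j+th+t^2c_i)/(1+t^2)\quad\text{is a primitive idempotent for all }t\in\mathbb R.\tag{6}$$
From (4) we also see that, for $z\in\mathcal K$,
$$u^2\preceq\gamma^2z^2\quad\Longrightarrow\quad L_u^2\preceq L_{u^2}\preceq\gamma^2L_{z^2}\preceq2\gamma^2L_z^2.\tag{7}$$
These comparisons also underlie [15, Lemma 4.1].

For $\theta:\mathbb R\to\mathbb R$ put $\theta(w):=\sum_i\theta(\lambda_i)c_i$. If $\theta\in C^1$, then $\operatorname{tr}\theta(\cdot)$ and $\theta(\cdot)$ are $C^1$, with
$$\nabla\operatorname{tr}\theta(w)=\theta'(w),\qquad D\theta(w)=\sum_{i\le j}\theta^{[1]}(\lambda_i,\lambda_j)P_{ij},\tag{8}$$
where $\theta^{[k]}$ is the $k$th divided difference; see [1,18].

We often describe $(x,y)$ by the linear coordinates $(a,b)$ below. Set
$$a:=\tfrac{\sqrt\tau}{2}(x+y),\quad b:=\tfrac{\sqrt{4-\tau}}{2}(x-y),\quad z:=(a^2+b^2)^{1/2},\quad \kappa:=\tfrac{2}{\sqrt\tau}>1.\tag{9}$$
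Then $\phi:=\phi_\tau(x,y)=z-\kappa a$. Since $\phi^2\preceq2z^2+2\kappa^2a^2$, every idempotent $c$ satisfies
$$\phi^2\preceq4\kappa^2z^2,\qquad \|\phi\circ c\|^2\le\langle\phi^2,c\rangle\le4\kappa^2\langle z^2,c\rangle.\tag{10}$$

The mapping $z$ is real analytic on the open dense set $\Omega:=\{(x,y):\det(a^2+b^2)\ne0\}$. Given a direction $(\xi,\eta)$, let $(\alpha,\beta)$ be the corresponding direction of $(a,b)$, and let primes on $z$ and $\phi$ denote derivatives along it. Differentiating $z^2=a^2+b^2$ on $\Omega$ gives
$$z\circ z'=a\circ\alpha+b\circ\beta,\qquad z\circ z''=\alpha^2+\beta^2-(z')^2,\qquad z\circ z'''=-3z'\circ z''.\tag{11}$$

The operator inequality in the next lemma goes back to [7, Proposition 3.4] for second-order cones; see also [14]. We include a short proof for completeness.

**Lemma 2.1.** *On $\Omega$ we have $L_a^2+L_b^2\preceq L_z^2$. For every unit direction $(\xi,\eta)$,*
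$$\|z'\|\le\sqrt2,\qquad\|\phi'\|\le2\sqrt2,\qquad\|z\circ z''\|\le4.\tag{12}$$

**Proof.** The operator $Q_z^{-1}(Q_a+Q_b)$ maps $\mathcal K$ into itself and fixes $e$. It therefore maps the order interval $[-e,e]$ into itself, so its spectral radius is at most one. It is similar to the symmetric operator $Q_z^{-1/2}(Q_a+Q_b)Q_z^{-1/2}$, whence $Q_a+Q_b\preceq Q_z$. Adding $L_{a^2}+L_{b^2}=L_{z^2}$ gives the first assertion. By (11) it implies $\|z'\|^2\le\|\alpha\|^2+\|\beta\|^2\le2$, and (12) follows. □

**Lemma 2.2.** *Let $\Psi$ be continuous on $\mathbb V\times\mathbb V$ and $C^k$ on $\Omega$. If its derivatives of order at most $k$ have limits at every point outside $\Omega$, then $\Psi$ is $C^k$ everywhere.*

**Proof.** The limits define a continuous extension $\Psi_1$ of $D\Psi$. A line through $p\in\Omega$ leaves $\Omega$ at only finitely many points, so
$$\Psi(p+h)-\Psi(p)=\int_0^1\Psi_1(p+th)[h]\,dt.$$
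By continuity this holds for all $p$. Thus $\Psi\in C^1$, and the argument can be repeated for the derivatives. □

In Sections 3–5, $\mathbb A$ is simple of rank $r$ unless stated otherwise.

## 3. Higher-order differentiability of $\Theta\circ\phi_\tau$

In this section we show that the smoothness of $\Psi:=\Theta\circ\phi_\tau$ is governed by the following condition, which does not involve $\tau$.

**Definition 3.1.** A function $\Theta:\mathbb V\to\mathbb R$ satisfies $(N_k)$ if it is $C^k$ and
$$D^j\Theta(w)[c,\cdot,\dots,\cdot]=0\tag{13}$$
for $1\le j\le k$, every primitive idempotent $c$ and every $w\in\mathbb V(c,0)$.

**Lemma 3.1.** *Let $\Theta:\mathbb V\to\mathbb R$ be arbitrary and $k\ge1$. If $\Psi\in C^k$, then $\Theta$ satisfies $(N_k)$.*

**Proof.** The scalar function $s\mapsto\sqrt{s^2+1}-\kappa s$ has the inverse
$$\sigma(t)=\frac{\sqrt{t^2+\kappa^2-1}-\kappa t}{\kappa^2-1}.$$
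Hence $w\mapsto(a,b)=(\sigma(w),e)$ is an analytic right inverse of $\phi_\tau$, and $\Theta\in C^k$.

We prove (13) by induction on $j$. Assume it for all orders below $j$, and fix $c$, $w$ and an arbitrary $h\in\mathbb V$. Write $w=\sum_{i<r}w_ic_i$ in a Jordan frame with $c_r=c$, and put
$$a_0=\sum_{i<r}\sigma(w_i)c_i,\qquad b_0=e-c,\qquad\alpha=-h/\kappa.$$
At $(a_0,b_0)$ we have $\phi=w$, and zero is a simple eigenvalue of $z_0:=(a_0^2+b_0^2)^{1/2}$.

The element $a_0\circ\alpha$ is orthogonal to $\ker L_{b_0}=\mathbb Rc$. So there is $\beta$ with $a_0\circ\alpha+b_0\circ\beta=0$. By adding a multiple of $c$ to $\beta$, we can give $m:=\langle\alpha^2+\beta^2,c\rangle^{1/2}$ any sufficiently large value. Along the line $(a_0+t\alpha,b_0+t\beta)$,
$$z(t)^2=z_0^2+t^2(\alpha^2+\beta^2).$$
For small $t$ the least eigenvalue of this element is simple. This eigenvalue and its primitive idempotent $c(t)$ are therefore analytic functions of $t^2$. The eigenvalue is $m^2t^2+O(t^4)$, so it equals $\rho(t)^2$ with $\rho(t)=mt+O(t^3)$ analytic. Consequently
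$$z(t)=\tilde z(t)+|\rho(t)|\,c(t),\qquad \tilde z(t):=\big(z(t)^2+(1-\rho(t)^2)c(t)\big)^{1/2}-c(t),$$
where $\tilde z$ is analytic in $t^2$. Set
$$\tilde\phi(t):=\tilde z(t)-\kappa(a_0+t\alpha)=w+th+O(t^2),\qquad \gamma_\pm(t):=\Theta\big(\tilde\phi(t)\pm\rho(t)c(t)\big).$$
The functions $\gamma_\pm$ are $C^k$ near zero. On our line, $\Psi$ equals $\gamma_+$ for $t\ge0$ and $\gamma_-$ for $t\le0$. Since $\Psi\in C^k$, the two functions have the same Taylor polynomial of order $j$. Thus
$$\gamma_+(t)-\gamma_-(t)=t\int_{-\rho(t)/t}^{\rho(t)/t}D\Theta\big(\tilde\phi(t)+ts\,c(t)\big)[c(t)]\,ds=o(t^j).$$

Let $w(t)$ be the projection of $w$ onto $\mathbb V(c(t),0)$. As $c(t)=c+O(t^2)$, we have $w(t)=w+O(t^2)$ and
$$\tilde\phi(t)+ts\,c(t)=w(t)+t(h+sc)+O(t^2).$$
By the induction hypothesis, the derivatives of $D\Theta(\cdot)[c(t)]$ of orders $0,\dots,j-2$ vanish at $w(t)$. Taylor's formula at $w(t)$ shows that the integrand equals
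$$\frac{t^{j-1}}{(j-1)!}D^j\Theta(w)[c,h+sc,\dots,h+sc]+o(t^{j-1}),$$
uniformly for bounded $s$. Hence
$$\int_{-m}^mD^j\Theta(w)[c,h+sc,\dots,h+sc]\,ds=0$$
for all large $m$. The left side is a polynomial in $m$ with linear coefficient $2D^j\Theta(w)[c,h,\dots,h]$. This coefficient must vanish, and polarization in $h$ gives (13). □

We next draw consequences from $(N_k)$. The distance from $w$ to $\mathbb V(c,0)$ is at most $2\|w\circ c\|$. Taylor's formula at the nearest point therefore gives, for $w$ in a fixed ball and all primitive $c$,
$$|\langle\nabla\Theta(w),c\rangle|\le\|w\circ c\|^{k-1}\,\omega(\|w\circ c\|),\tag{14}$$
where $\omega$ is bounded and nondecreasing and $\omega(0+)=0$. Let $\mathcal Z:=\{w:\det w=0\}$. This set is the union of the spaces $\mathbb V(c,0)$ over all primitive $c$.

**Lemma 3.2.** *Let $\Theta$ satisfy $(N_k)$.*

(a) *If $k\ge2$, $c$ is primitive and $w\in\mathbb V(c,0)$, then $\nabla\Theta(w)\in\mathbb V(c,0)$.*

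(b) *If $k\ge3$, then $D^j\Theta=0$ on $\mathcal Z$ for $1\le j\le k$.*

**Proof.** Let $c$ be primitive and $w\in\mathbb V(c,0)$. By (13), $\nabla\Theta(w)$ is orthogonal to $c$. Take any Jordan frame with $c_r=c$, any $i<r$ and any $h\in\mathbb V_{ir}$ with $\|h\|^2=2$. The product of $w$ with the idempotent $(c+th+t^2c_i)/(1+t^2)$ is $O(t)$. By (14),
$$\langle\nabla\Theta(w),\,c+th+t^2c_i\rangle=o(t^{k-1})\qquad(t\to0).$$
For $k\ge2$ the coefficient of $t$ vanishes. Since $\mathbb V(c,\frac12)=\bigoplus_{i<r}\mathbb V_{ir}$, this proves (a).

For $k\ge3$ the coefficient of $t^2$ vanishes too. Because $\mathbb A$ is simple, a suitable $h$ exists for every primitive idempotent $c_i\in\mathbb V(c,0)$. These idempotents span $\mathbb V(c,0)$, so $\nabla\Theta(w)=0$. This is (b) for $j=1$.

Suppose now that $D^j\Theta=0$ on $\mathcal Z$ for some $j<k$. Let zero be a simple eigenvalue of $w$, with idempotent $c$. Then $\nabla\det(w)$ is a nonzero multiple of $c$, so near $w$ the set $\mathcal Z$ is a smooth hypersurface with normal $c$. The tangential derivatives of $D^j\Theta$ vanish at $w$ by assumption, and the normal derivative vanishes by (13). Such points are dense in $\mathcal Z$, and so $D^{j+1}\Theta=0$ on $\mathcal Z$. □

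We can now prove the characterization.

**Proposition 3.1.** *Let $\mathbb A$ be simple, $\tau\in(0,4)$, $k\ge1$ and $\Theta:\mathbb V\to\mathbb R$. Then $\Theta\circ\phi_\tau$ is $C^k$ on $\mathbb V\times\mathbb V$ if and only if $\Theta$ satisfies $(N_k)$. For $k\ge3$, this holds if and only if $\Theta$ is $C^k$ and its derivatives of orders $1,\dots,k$ vanish wherever $\det w=0$.*

**Proof.** By Lemmas 3.1 and 3.2, only the sufficiency of $(N_k)$ remains. Fix a direction, and let $(x,y)\in\Omega$ tend to a point outside $\Omega$, at which $z$ and $\phi$ take the values $z_0$ and $\phi_0$. Note that $(N_k)$ implies $(N_j)$ for $j<k$. By Lemma 2.2 and polarization, it suffices to show that the $k$th directional derivative $\Psi^{(k)}$ converges.

Let $e_0$ be the spectral idempotent of $z_0$ for the eigenvalue zero. Put $\mathbb W:=\mathbb V(e_0,1)=\ker L_{z_0}$, and let $\Pi$ be the projection onto $\mathbb W^\perp$. For bounded $u$ we have $z_0\circ u=z\circ u+o(1)$. Therefore
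$$u\text{ bounded and }z\circ u\text{ convergent}\quad\Longrightarrow\quad\Pi u\text{ convergent}.\tag{15}$$
By (11) and (12), $\Pi z'$ and $\Pi\phi'$ converge. By (10), $\phi_0\in\mathbb V(c,0)$ for every primitive $c\in\mathbb W$. So $D^k\Theta(\phi_0)$ vanishes whenever one of its arguments lies in $\mathbb W$, and
$$D^k\Theta(\phi)[\phi',\dots,\phi']=D^k\Theta(\phi_0)[\Pi\phi',\dots,\Pi\phi']+o(1)\tag{16}$$
converges.

*Case (1): $k=1$.* Here $\Psi'$ is the quantity in (16).

*Case (2): $k=2$.* With $g:=L_z^{-1}\nabla\Theta(\phi)$, formula (11) gives
$$\Psi''=D^2\Theta(\phi)[\phi',\phi']+\langle g,\alpha^2+\beta^2-(z')^2\rangle.$$
The first term converges by (16). To treat the second, write $z=\sum\lambda_ic_i$ with $\lambda_1\ge\dots\ge\lambda_r>0$.

For $i<j$, each $h\in\mathbb V_{ij}$ with $\|h\|^2=2$ is the difference of the primitive idempotents $\frac12(c_i+c_j\pm h)$. If $c$ is one of these or $c=c_i$, then $\|\phi\circ c\|\le2\kappa\lambda_i$ by (10). Now (14) and (4) yield
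$$\|P_{ij}g\|\le6\kappa\,\omega(2\kappa\lambda_i)\qquad(i\le j).$$
Thus $g$ is bounded. Let $\tilde e$ be the sum of those $c_i$ whose eigenvalues tend to zero. Then $Q_{\tilde e}g\to0$ and $\tilde e\to e_0$, so $g-\Pi g=Q_{e_0}g\to0$. By (15), $g$ converges to some $g_0\in\mathbb W^\perp$ with $z_0\circ g_0=\nabla\Theta(\phi_0)$.

Lemma 3.2(a) shows that $\nabla\Theta(\phi_0)\in\mathbb V(e_0,0)$. The operator $L_{z_0}$ is injective on $\mathbb W^\perp$ and maps $\mathbb V(e_0,0)$ onto itself, so $g_0\in\mathbb V(e_0,0)$. Hence $L_{g_0}$ vanishes on $\mathbb W$, and
$$\langle g,(z')^2\rangle=\langle g_0\circ\Pi z',\Pi z'\rangle+o(1)$$
converges. So does $\Psi''$.

*Case (3): $k\ge3$.* Let $\delta$ be the least eigenvalue of $z$. For $i\ge3$,
$$2z\circ z^{(i)}=-\sum_{l=1}^{i-1}\binom il z^{(l)}\circ z^{(i-l)}.$$
Starting from (12), induction gives $\phi^{(i)}=O(\delta^{1-i})$ for all $i\ge1$. By (10), the distance from $\phi$ to $\mathcal Z$ is $O(\delta)$. Lemma 3.2(b) and Taylor's formula then give $D^j\Theta(\phi)=o(\delta^{k-j})$ for $1\le j\le k$.

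By the chain rule, $\Psi^{(k)}$ is a finite sum of terms $D^j\Theta(\phi)[\phi^{(i_1)},\dots,\phi^{(i_j)}]$ with $i_1+\dots+i_j=k$. Each of them is $o(\delta^{k-j})\,O(\delta^{j-k})$ and tends to zero. □

**Proposition 3.2.** *Let $\mathbb A$ be any Euclidean Jordan algebra and $\tau\in(0,4)$. There is a $C^3$ merit function of the form $\Theta\circ\phi_\tau$ if and only if $\mathcal K$ is polyhedral. In that case there is one of class $C^\infty$.*

**Proof.** The cone is polyhedral exactly when all simple factors have rank one. In that case take $\sum_i\exp(-\phi_\tau(x_i,y_i)^{-2})$, with each term extended by zero. It is $C^\infty$ by Proposition 3.1.

Otherwise, suppose that $\Theta\circ\phi_\tau$ is a $C^3$ merit function, and restrict it to a simple factor of rank at least two. For a primitive idempotent $c$ of this factor, the line $\mathbb Rc$ lies in $\mathcal Z$. Proposition 3.1 gives $\Theta(c)=\Theta(0)=0$. But $c=\phi_\tau(-c/2,0)$, and the pair $(-c/2,0)$ is not complementary. □

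Two obvious ways of smoothing already fail at order two when $r\ge2$.

First, if $\chi(\psi_\tau)$ is $C^2$, then $\chi$ is constant on $[0,\infty)$. Indeed, for $\Theta=\chi(\frac12\|\cdot\|^2)$ and $t\neq0$, condition (13) gives $0=D^2\Theta(tc_1)[c_2,c_2]=\chi'(t^2/2)$.

Second, if the vector-valued function $\theta(\phi_\tau)$ is $C^2$, then $\theta$ is constant. To see this, apply Lemma 3.2(a) to $\langle\theta(\cdot),h\rangle$ with $0\ne h\in\mathbb V_{12}$, $w=tc_1$ and $c=c_2$. By (8) we get $\theta^{[1]}(t,0)=0$. In particular, no positive Jordan power of $\phi_\tau$ is $C^2$.

## 4. Lipschitz continuity of the Hessian

From now on $\Theta=\operatorname{tr}\theta(\cdot)$ and $\Psi_\theta:=\operatorname{tr}\theta(\phi_\tau)$. If $\theta\in C^2$, $c$ is primitive and $w\in\mathbb V(c,0)$, then (8) gives
$$\langle\nabla\Theta(w),c\rangle=\theta'(0),\qquad\nabla^2\Theta(w)c=\theta''(0)c.$$
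By Proposition 3.1, $\Psi_\theta$ is $C^2$ exactly when $\theta\in C^2$ and $\theta'(0)=\theta''(0)=0$. In this section and the next we assume these conditions, and also that $\theta''$ is Lipschitz continuous. Put
$$M_1:=\sup_{t\ne0}\frac{|\theta'(t)|}{t^2},\qquad M_2:=\sup_{t\ne0}\frac{|\theta''(t)|}{|t|},\qquad M_3:=\operatorname{Lip}(\theta'').$$
Clearly $M_1\le M_3/2$. Expanding $\theta'(t-st)$ around $t$ gives $M_2\le2M_1/s+sM_3/2$ for $0<s\le2$. Minimizing over $s$, we obtain the Landau-type inequality
$$M_2\le2\sqrt{M_1M_3}.\tag{17}$$

Let $\Lambda$ be the best Lipschitz constant of $\nabla^2\Psi_\theta$. To bound it we need four lemmas. The first two use Banach's theorem [2] that a symmetric multilinear form on a Euclidean space attains its norm at equal arguments.

**Lemma 4.1.** *Let $f$ be $C^2$ on a Euclidean space. Suppose that $t\mapsto D^2f(p+th)[h,h]$ is $M$-Lipschitz for all unit $h$ and all $p$ in a dense set. Then $\nabla^2f$ is $M$-Lipschitz.*

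**Proof.** By continuity the hypothesis holds for all $p$, so it passes to the mollifications $f_\varepsilon$. Banach's theorem gives $\|D^3f_\varepsilon\|\le M$. Now let $\varepsilon\to0$. □

**Lemma 4.2.** *The Hessian $\nabla^2\Theta$ is $M_3$-Lipschitz.*

**Proof.** We claim that, for a polynomial $f$ and $w=\sum\lambda_ic_i$,
$$\frac{d^2}{dt^2}f(w+th)\Big|_{t=0}=2\sum_l\sum_{i\le j}f^{[2]}(\lambda_i,\lambda_l,\lambda_j)\,P_{ij}Q_hc_l.\tag{18}$$
Let $s$ be large, $u=se-w$ and $\bar h=Q_{u^{-1/2}}h$. Then $(u-th)^{-1}=Q_{u^{-1/2}}(e+t\bar h+t^2\bar h^2+\cdots)$. By the fundamental formula $Q_{Q_vh}=Q_vQ_hQ_v$, the coefficient of $t^2$ is $Q_u^{-1}Q_hu^{-1}$. In view of (4), this is (18) for $f(\lambda)=(s-\lambda)^{-1}$. Comparing powers of $1/s$ proves (18) for all monomials.

Suppose that $\theta$ is a polynomial with $|\theta'''|\le M$ on $[-R,R]$, and let $\|w\|\le R$. Take $f=\theta'$, so that $2|f^{[2]}|\le M$ in (18). Since $Q_hc_l\in\mathcal K$,
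$$|D^3\Theta(w)[h,h,h]|\le M\|h\|\sum_l\|Q_hc_l\|\le M\|h\|\sum_l\operatorname{tr}Q_hc_l=M\|h\|^3.$$
So $\nabla^2\Theta$ is $M$-Lipschitz on the ball of radius $R$.

A general $\theta$ is the limit in $C^2[-R,R]$ of polynomials $\theta_n$ with $|\theta_n'''|\le M_3+1/n$ there. The corresponding Hessians converge by (8), and the assertion follows. □

The rank enters only through the next lemma. Its matrix case uses the known reduction of the multiplier $\lambda_i/(\lambda_i+\lambda_j)$ to triangular truncation; compare Davies [5] and Kwapień and Pełczyński [11]. Put $\ell_r:=1+4\lceil\log_2r\rceil$.

**Lemma 4.3.** *If $z\in\operatorname{int}\mathcal K$ and $-z^2\preceq z\circ g\preceq z^2$, then $g^2\preceq\ell_r^2z^2$.*

**Proof.** Let $u:=Q_z^{-1}(z\circ g)$, so that $-e\preceq u\preceq e$. Write $z=\sum\lambda_ic_i$ with $\lambda_1\ge\dots\ge\lambda_r$. By (4),
$$P_{ij}g=\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}P_{ij}u.\tag{19}$$
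The assertion is clear for $r=1$.

*Case (1): $r=2,3$.* By (5) and (19), $(P_{ij}g)^2\preceq2\|P_{ij}u\|^2z^2$. For any $N$ elements $g_\nu$, the difference $N\sum g_\nu^2-(\sum g_\nu)^2$ is a sum of squares. With $N=r(r+1)/2$ and $\|u\|^2\le r$, we get $g^2\preceq r^2(r+1)z^2\preceq\ell_r^2z^2$.

*Case (2): $r\ge4$.* The elements are Hermitian matrices, and we may assume that $z$ is diagonal. Let
$$S_{ij}:=\frac{2\min(\lambda_i,\lambda_j)}{\lambda_i+\lambda_j}.$$
The matrix $S$ has unit diagonal. It is positive semidefinite, being the entrywise product of a minimum matrix and a Cauchy matrix. Hence the entrywise product $S*u$ satisfies $\|S*u\|_{\rm op}\le1$. If $\mathcal U$ denotes the strictly upper triangular part, then (19) gives
$$gz^{-1}=S*u+2\,\mathcal U(u-S*u).$$
Repeated bisection of the index set writes $\mathcal U$ as a sum of $\lceil\log_2r\rceil$ maps. Each of them retains a family of submatrices with disjoint rows and columns, and so is a contraction for $\|\cdot\|_{\rm op}$. Therefore $\|gz^{-1}\|_{\rm op}\le\ell_r$, which is the assertion. □

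On $\Omega$ we write from now on $g:=L_z^{-1}\theta'(\phi)$. By (10) and (11),
$$-4\kappa^2M_1z^2\preceq z\circ g\preceq4\kappa^2M_1z^2,\qquad\langle\theta'(\phi),z'''\rangle=-3\langle g,z'\circ z''\rangle.\tag{20}$$
Let $\Gamma$ be the supremum of $|\langle\theta'(\phi),z'''\rangle|$ over $\Omega$ and all unit directions.

**Lemma 4.4.** *With $\Delta:=23M_3+192\kappa\sqrt{M_1M_3}$, we have $\Lambda\le\Gamma+\Delta$ and $\Gamma\le\Lambda+\Delta$.*

**Proof.** Consider a line with unit direction through a point of $\Omega$, and let $H:=\nabla^2\Theta(\phi)$. Off a finite subset of the line,
$$\Psi_\theta''=\langle\phi',H\phi'\rangle+\langle\theta'(\phi),z''\rangle.$$
This function is locally Lipschitz there, and almost everywhere
$$\Psi_\theta'''=\langle\phi',H'\phi'\rangle+3\langle\phi',Hz''\rangle+\langle\theta'(\phi),z'''\rangle.$$
By Lemma 4.2 and (12), the first term is at most $(2\sqrt2)^3M_3\le23M_3$ in absolute value.

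Since $|(\theta')^{[1]}(s,t)|\le M_2(|s|+|t|)/2$, formulas (8), (10) and (7) give
$$H^2\preceq M_2^2L_{\phi^2}\preceq8\kappa^2M_2^2L_z^2.$$
By (12), the second term is thus at most $96\kappa M_2$ in absolute value. Using (17), we obtain
$$|\Psi_\theta'''-\langle\theta'(\phi),z'''\rangle|\le\Delta\quad\text{almost everywhere.}$$
The function $\Psi_\theta''$ is continuous on the whole line, so Lemma 4.1 gives $\Lambda\le\Gamma+\Delta$. Conversely, $|\Psi_\theta'''|\le\Lambda$ almost everywhere and $\langle\theta'(\phi),z'''\rangle$ is continuous on $\Omega$. This gives $\Gamma\le\Lambda+\Delta$. □

**Proposition 4.1.** *Let $\mathbb A$ be simple of rank $r$ and $\tau\in(0,4)$. If $\theta''$ is Lipschitz continuous and $\theta'(0)=\theta''(0)=0$, then $\Psi_\theta$ is $C^2$, and its Hessian is globally Lipschitz continuous with*
$$\Lambda\le119\,M_3+768\,\ell_r\,\tau^{-1}M_1.$$

**Proof.** By (20) and Lemma 4.3, $g^2\preceq(4\kappa^2M_1\ell_r)^2z^2$. Then (7) and (12) give $\|g\circ z''\|\le16\sqrt2\,\kappa^2M_1\ell_r$. Since $\langle g,z'\circ z''\rangle=\langle g\circ z'',z'\rangle$, it follows that $\Gamma\le96\kappa^2M_1\ell_r$. Finally, $\Delta\le119M_3+96\kappa^2M_1$ and $\kappa^2=4/\tau$, so Lemma 4.4 completes the proof. □

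## 5. Sharpness of the Lipschitz constant

In this section we show that, for even $\theta$, neither the factor $\tau^{-1}$ nor the logarithm can be removed. Put
$$\hat x:=x+\tfrac{\tau-2}{2}y,\qquad\hat y:=y+\tfrac{\tau-2}{2}x,\qquad\check y:=\tfrac{\sqrt{\tau(4-\tau)}}{2}\,y.$$
Then
$$z^2=\hat x^2+\check y^2,\qquad \hat x=\kappa^{-1}a+\sqrt{1-\kappa^{-2}}\,b,\qquad \hat y=\kappa^{-1}a-\sqrt{1-\kappa^{-2}}\,b.\tag{21}$$
The pair $(\hat x,\check y)$ is another system of linear coordinates. The direction $(\xi,0)$ moves $\hat x$ by $\xi$ and leaves $\check y$ fixed.

For $r\ge4$, the algebra contains the real symmetric matrices $\mathbb S^r$ with the same unit and trace. So we may test $\Gamma$ on such matrices.

**Lemma 5.1.** *Let $r\ge4$ and $N\le r-2$. For $x,y\in\mathbb S^N$ with $z$ invertible,*
$$\|z^{-1}gz^{-1}\hat x\|_{\rm op}\le\sqrt6\,\Gamma,\qquad\|z^{-1}gz^{-1}\hat y\|_{\rm op}\le\sqrt6\,\Gamma.$$

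**Proof.** By symmetry it suffices to prove the first inequality. We may assume $N=r-2$, because a constant diagonal block can be appended to the base point.

For $s_1,s_2>0$, consider the point with coordinates $\hat x\oplus0\oplus0$ and $\check y\oplus s_1\oplus s_2$. At this point $z$ and $g$ become
$$\mathbf z=z\oplus s_1\oplus s_2,\qquad\mathbf g=g\oplus g_1\oplus g_2,$$
where $|g_i|\le4\kappa^2M_1s_i$ by (20). For unit vectors $v_1,v_2\in\mathbb R^N$, take the direction $(\xi,0)$ with
$$\xi=\begin{pmatrix}0&v_1&v_2\\v_1^T&0&1\\v_2^T&1&0\end{pmatrix},\qquad\|\xi\|^2=6.$$
Partition all matrices into blocks of sizes $N$ and $2$. By (11), the diagonal blocks of $\mathbf z'$ vanish, and its upper right block has columns $(z+s_iI)^{-1}\hat xv_i$. Thus $(\mathbf z')^2$ is block diagonal. From $\mathbf z\circ\mathbf z''=\xi^2-(\mathbf z')^2$, the upper right block of $\mathbf z''$ has columns $2(z+s_iI)^{-1}v_{3-i}$. Therefore
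$$\langle\mathbf g\circ\mathbf z',\mathbf z''\rangle=2\sum_{i=1}^2v_{3-i}^T(z+s_iI)^{-1}(g+g_iI)(z+s_iI)^{-1}\hat xv_i.$$
As $s_1\to0$ and $s_2\to\infty$, this tends to $2v_2^Tz^{-1}gz^{-1}\hat xv_1$. By (20), we conclude that $6|v_2^Tz^{-1}gz^{-1}\hat xv_1|\le6^{3/2}\Gamma$. □

**Lemma 5.2.** *Let $\theta$ be even. Then $\Gamma\ge\frac12\kappa^2M_1$. If $n\ge 2$ is an integer with $4n+2\le r$, then also*
$$\Gamma\ge\frac{\log n}{20\pi}\,\kappa^2M_1.$$

**Proof.** Let $\chi(s):=\theta'(s)/s^2$ and $\chi(0):=0$. Since $\theta$ is even, it suffices to prove both bounds with $|\chi(t)|$ in place of $M_1$, for each fixed $t>0$.

For the first bound, take $x,y$ to be multiples of $e$ and use the direction $(c,0)$ with $c$ primitive. The computation is then scalar. The map $(\hat x,\check y)\mapsto(a,b)$ is an isometry of the plane, so $a\le-z/\sqrt2$ on one of the four half-lines $|\hat x|=|\check y|$. On that half-line $\phi\ge\kappa z/\sqrt2$. At its point with $\phi=t$,
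$$|z'''|=\frac{3|\hat x|\check y^2}{z^5}=\frac{3}{2\sqrt2\,z^2}\ge\frac{\kappa^2}{2t^2}.$$
Hence $\Gamma\ge\frac12\kappa^2|\chi(t)|$.

For the second bound, let $A\in\mathbb S^{2n}$ satisfy $\frac14I\preceq A\preceq\frac34I$, and put $B=A^{1/2}$. Let $D$ be diagonal with entries $d_1>\dots>d_{2n}>0$. For small $\varepsilon>0$, define in $\mathbb S^{4n}$
$$z=\begin{pmatrix}tI&0\\0&\varepsilon D\end{pmatrix},\qquad a=\varepsilon\begin{pmatrix}0&BD\\DB&0\end{pmatrix},\qquad b=(z^2-a^2)^{1/2}.$$
The matrices $z^{-1}a^2z^{-1}$ and $z^{-1}(z^2-a^2)z^{-1}$ are block diagonal and positive definite, with lower blocks $A$ and $I-A$. In particular $b$ is well defined. By (21),
$$z^{-1}(\hat x^2+\hat y^2)z^{-1}\succeq\tfrac12E,\qquad E:=\operatorname{diag}(0,I).$$
For $Y:=z^{-1}g$, Lemma 5.1 gives $\frac12YEY^T\preceq12\Gamma^2I$. So the lower right block of $Y$ satisfies
$$\|Y_{22}\|_{\rm op}\le5\Gamma.\tag{22}$$

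We now let $\varepsilon\to0$. Write
$$u:=z^{-1}\theta'(\phi)z^{-1}=W^T\chi(\phi)W,\qquad W:=\phi z^{-1}\longrightarrow\begin{pmatrix}I&-\kappa B\\0&I\end{pmatrix}.$$
The symmetric matrices $\chi(\phi)$ are bounded, so they converge along a subsequence to some $X$. From $\chi(\phi)\phi^2=\theta'(\phi)$ and $\phi\to\operatorname{diag}(tI,0)$, we get $X=\operatorname{diag}(\chi(t)I,X_{22})$.

Next, divide the lower right block of $\chi(\phi)\phi=\phi\chi(\phi)$ by $\varepsilon$ and pass to the limit. This gives $X_{22}D=DX_{22}$, so $X_{22}$ is diagonal. The lower right block of $u$ thus tends to $\kappa^2\chi(t)A+X_{22}$. By (19), the skew-symmetric part of $Y_{22}$ tends to
$$\kappa^2\chi(t)\Big[\frac{d_j-d_i}{d_i+d_j}A_{ij}\Big]_{i,j}.$$
Take $d_i=\delta^i$ and let $\delta\to0$. Then (22) yields
$$\kappa^2|\chi(t)|\,\big\|[\operatorname{sgn}(i-j)A_{ij}]\big\|_{\rm op}\le5\Gamma.\tag{23}$$

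It remains to choose $A$, and we use the classical test matrix for triangular truncation. Let $T$ be the $n\times n$ matrix with zero diagonal and $T_{ij}=1/(i-j)$ otherwise. Hilbert's inequality [8] states that $\|T\|_{\rm op}\le\pi$. Hence
$$A:=\frac12I+\frac1{4\pi}\,T\otimes J,\qquad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
is symmetric and admissible. The matrix in (23) is then $\frac1{4\pi}[\,|T_{ij}|\,]\otimes J$. Testing $[\,|T_{ij}|\,]$ on the vector of ones, we find that its norm is at least
$$\frac1n\sum_{i\ne j}\frac1{|i-j|}=2\sum_{l=2}^n\frac1l\ge\log n.$$
Substituting in (23) completes the proof. □

**Proposition 5.1.** *There is an absolute constant $C$ with the following property. Let $\mathbb A$ be any Euclidean Jordan algebra, let $r$ be the largest rank of its simple factors, and let $\tau\in(0,4)$. Let $\theta$ be even, with $\theta''$ Lipschitz continuous and $\theta''(0)=0$. Then the best Lipschitz constant $\Lambda$ of $\nabla^2\Psi_\theta$ satisfies*
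$$C^{-1}\Big(M_3+\frac{1+\log r}{\tau}M_1\Big)\le\Lambda\le C\Big(M_3+\frac{1+\log r}{\tau}M_1\Big).$$

**Proof.** The function $\Psi_\theta$ is a sum over the simple factors, and its Hessian is block diagonal. So $\Lambda$ is the largest of the constants of the factors, and we may assume that $\mathbb A$ is simple. The upper bound is then Proposition 4.1.

Let $c$ be primitive. On the unit-speed ray $x=y=-tc/\sqrt2$, $t\ge0$, we have $\phi=\mu tc$ with $\mu=(2+\sqrt\tau)/\sqrt2>1$. There $\Psi_\theta$ equals $\theta(\mu t)$ plus a constant. Since $\theta$ is even, it follows that $M_3\le\Lambda$.

Put $R:=\kappa^2(1+\log r)M_1$. Apply the first bound of Lemma 5.2 if $r<10$, and the second with $n=\lfloor(r-2)/4\rfloor$ otherwise. This gives $R\le C_0\Gamma$ with an absolute constant $C_0$. By Lemma 4.4,
$$R/C_0\le\Lambda+\Delta\le24\Lambda+192\sqrt{R\Lambda}.$$
Hence $R$ is at most an absolute multiple of $\Lambda$. □

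For $\theta(t)=|t|^3/3$ we have $M_1=1$ and $M_3=2$. Thus $\frac13\operatorname{tr}|\phi_\tau|^3$ is a $C^2$ merit function whose Hessian has best Lipschitz constant of order $\tau^{-1}(1+\log r)$. For products of second-order cones, this order depends neither on the number of cones nor on their dimensions. For semidefinite cones, every fixed nonconstant $\theta$ in Proposition 5.1 leads to logarithmic growth in the matrix size.

## 6. Stationary points

Pan and Chen [15, (63)] asked whether the partial gradients of $\psi_\tau$ have a nonnegative inner product, as a step towards showing that stationary points are solutions. The stationary point question for $\psi_2$ was settled in [14]. We now check that the additional smoothness does not cost this property.

**Proposition 6.1.** *Let $\mathbb A$ be any Euclidean Jordan algebra and $\tau\in(0,4)$. Let $\theta\in C^2$ satisfy $\theta(0)=0$ and $t\theta'(t)>0$ for $t\ne0$. Then $\Psi_\theta$ is a $C^1$ merit function, and $\langle\nabla_x\Psi_\theta,\nabla_y\Psi_\theta\rangle>0$ at every pair that is not complementary. Consequently, a stationary point $\zeta$ of $\Psi_\theta(G(\cdot),F(\cdot))$ solves (1) provided that*
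$$G'(\zeta)^*u+F'(\zeta)^*v=0\quad\Longrightarrow\quad\langle u,v\rangle\le0.\tag{24}$$

**Proof.** The function $\theta$ is positive away from zero, so $\Psi_\theta$ is a merit function. It is $C^1$ by Proposition 3.1, applied to each simple factor.

On $\Omega$, (11) gives $\nabla_x\Psi_\theta=(\hat x-z)\circ g$ and $\nabla_y\Psi_\theta=(\hat y-z)\circ g$. By (21) and Lemma 2.1,
$$\langle\nabla_x\Psi_\theta,\nabla_y\Psi_\theta\rangle=\frac\tau4\|\phi\circ g\|^2+\frac{4-\tau}4\big\langle g,(L_z^2-L_a^2-L_b^2)g\big\rangle\ge\frac\tau4\|\phi\circ g\|^2.$$
Let $\vartheta(t):=\theta'(t)/t$, extended continuously to zero. Then
$$\|\theta'(\phi)\|^2\le\|z\|\,\langle\theta'(\phi),g\rangle=\|z\|\,\langle\vartheta(\phi),\phi\circ g\rangle.$$
Combining the two estimates, we obtain
$$\|z\|^2\|\vartheta(\phi)\|^2\,\langle\nabla_x\Psi_\theta,\nabla_y\Psi_\theta\rangle\ge\frac\tau4\|\theta'(\phi)\|^4.$$
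By continuity this holds everywhere, and its right side is positive when $\phi\ne0$. At a stationary point, the two partial gradients satisfy the equation in (24), which forces $\phi=0$. □

Condition (24) is the usual column monotonicity assumption. It holds, for example, when $G$ is the identity and $F$ is monotone.

## 7. Conclusions and final remarks

We have shown that, on every nonpolyhedral symmetric cone, the merit functions $\Theta\circ\phi_\tau$ reach the class $C^{2,1}$ and never the class $C^3$. The order three comes from (6): primitive idempotents lie on curves whose second-order terms leave $\Theta$ no direction in which to grow at a singular element. The obstruction concerns only functions of $\phi_\tau$, and does not exclude smoother merit functions of other forms.

For affine $G$ and $F$, the function $\frac13\operatorname{tr}|\phi_\tau(G(\zeta),F(\zeta))|^3$ is bounded below and has a globally Lipschitz continuous Hessian. The global analysis of the cubically regularized Newton method of Nesterov and Polyak [13] therefore applies to it, with the constant supplied by Proposition 4.1. Its Hessian vanishes at solutions, however, so we claim no fast local convergence. We also do not know whether a function $\Theta$ that is not a trace can avoid the logarithm in (3) under a comparable normalization.
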